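\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\US}{\mathrm{US}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\CVNRD}{\mathrm{CVNRD}}
\newcommand{\BACNRD}{\mathrm{BACNRD}}

\title{The Sharp Threshold for Sparsifying Real-Valued Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(1\pm\eps)$-sparsifier of a code $C\subseteq\R_{\ge0}^m$ is a reweighted set of coordinates that approximates the weight of every codeword. Khanna, Putterman and Sudan (2026) relate sparsifier size, in the worst case over coordinate restrictions, to \emph{continuous-valued non-redundancy} ($\CVNRD$). This is the size of the largest nearly block-diagonal witness whose blocks take all patterns of a high and a low value. Their upper and lower bounds separate the two values by about $\eps^4/\log^8m$ and $10\eps$ respectively, and their lower bound covers only unbiased random schemes.

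We show that, for every $\eps\in(0,1)$, the critical ratio between high and low values is exactly $\sqrt{(1+\eps)/(1-\eps)}$. Large witnesses above this ratio obstruct all sparsifiers, which in particular proves their conjecture. If $N$ bounds the size of witnesses at a ratio smaller by a factor $1+\delta$, then there are sparsifiers of size $\widetilde O(N/(\rho\omega^2\delta^2))$. Here $\rho$ is the off-block tolerance and $\omega$ is the relative precision of the two values. For ratios up to $2$ and small $\rho,\delta$, this dependence on all three parameters is optimal up to logarithms. The upper bound uses a slightly amended definition, in which negligible entries may count as a single low value. We show that the earlier upper bound is false without an amendment. For codes of bounded aspect ratio, we improve the dependence on the error from $\eps^{-4}$ to $\eps^{-2}$.
\end{abstract}

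\section{Introduction}

Let $C\subseteq\R_{\ge0}^m$ be a set of nonnegative vectors, called codewords, and write $\wt(c)=\sum_jc_j$. A vector $w\in\R^m_{\ge0}$ is a \emph{$(1\pm\eps)$-sparsifier} of $C$ if $\langle w,c\rangle\in(1\pm\eps)\wt(c)$ for all $c\in C$. Its size is the number of its nonzero entries. In this paper we determine the exact accuracy at which small sparsifiers begin to exist.

\subsection{Background}

The model contains cut sparsification \cite{BK96}, where the codewords are the indicator vectors of cuts, and spectral sparsification \cite{ST11,BSS09}, where they are the vectors $((x_u-x_v)^2)_{uv\in E}$. In both cases the number of edges can be reduced to nearly the number of vertices. One would like to read off such a bound from the structure of the code.

\paragraph{Boolean Codes.}
After the work of Khanna, Putterman and Sudan on linear codes \cite{KPS24}, Brakensiek and Guruswami \cite{BG25} showed that every $C\subseteq\{0,1\}^m$ has a sparsifier of size $O(\mathrm{NRD}(C)\eps^{-2}\log^6m)$. The \emph{non-redundancy} $\mathrm{NRD}(C)$ is the order of the largest identity submatrix of $C$. Lovett, Meka and Wang \cite{LMW26} sharpened the logarithmic factors.

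\paragraph{Real-Valued Codes.}
For real entries, Khanna, Putterman and Sudan \cite{KPS26} introduced a parameter $\CVNRD(C,\eta,\chi,\rho)$ in which the ones of the identity matrix become blocks. Each block takes all patterns of two values. The values have relative separation $\eta$ and are attained to relative precision $\eta\chi$, and $\rho$ bounds the interaction between blocks.

They compare it with two quantities. The first, $\US(C,\eps)$, is the maximum over $S\subseteq[m]$ of the least size of a $(1\pm\eps)$-sparsifier of $C|_S$. The second, $\RS(C,\eps)$, is the maximum over $S$ of the least expected size of a random $w\ge0$ that has $\E w_j=1$ for all $j\in S$ and sparsifies $C|_S$ with probability at least $1-1/|S|$. Their main theorem \cite[Theorem 1.1]{KPS26} states that
\begin{align}
\US(C,\eps)&\le \CVNRD\Big(C,\frac{\eps^4}{10^{13}\log^8m},\chi,\rho\Big)\cdot\frac{\mathrm{poly}(\log m,\eps^{-1})}{\chi^6\rho}\quad\text{for all }\chi,\rho\in(0,1],\label{eq:oldupper}\\
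\RS(C,\eps)&=\Omega\Big(\eps\cdot\CVNRD\Big(C,10\eps,\frac1{100\log^2m},\frac{\eps}{100\log^2m}\Big)\Big).\label{eq:oldlower}
\end{align}
The polynomial in their proof exceeds $\eps^{-156}\log^{191}m$. They conjecture that $\CVNRD$ bounds the size of all sparsifiers from below.

\paragraph{The Gap in Scale.}
The two bounds evaluate the parameter at different separations, and a small change in separation can matter a great deal. For the code $[1,r]^m$, one coordinate suffices once $\eps\ge(r^2-1)/(r^2+1)$, while any fixed smaller $\eps$ requires $\Omega(m)$ coordinates (see Lemma~\ref{lem:oneblock}). So even a constant-factor gap in scale can leave the sparsifier size undetermined between $1$ and $\Omega(m)$.

An analogous gap was recently closed in learning theory. Aiyer, Mansour, Moran, Shao and Waknine \cite{AMMSW26} found the exact fat-shattering scale that governs uniform convergence, and Alon, Hanneke, Moran and Waknine \cite{AHMW26} found the optimal rate at that scale. Those results concern additive error, bounded functions and i.i.d.\ samples. A sparsifier must achieve relative error on unbounded codewords, and it may use any coordinates and weights. This leaves the following question.

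\begin{center}
\emph{At exactly which scale, and with what loss in size, does $\CVNRD$ govern sparsification?}
\end{center}

\subsection{Our Contributions}

As in \cite{KPS26}, codes are closed under positive scaling unless stated otherwise. They are also assumed to contain a nonzero word. We write $c(A)=\sum_{j\in A}c_j$. It is convenient to parametrize witnesses by the ratio $r$ between the bottom of the high range and the top of the low range.

\begin{definition}\label{def:N}
Let $r>1$, $\omega,\rho\in(0,1]$ and $0\le\zeta<1/r$. A \emph{block at level $b>0$} is a nonempty set $A\subseteq[m]$, with a codeword $c^B\in C$ for each \emph{pattern} $B\subseteq A$, such that
\[
c^B_j\in[b,(1+\omega)b]\quad(j\in B),\qquad c^B_j\in W\quad(j\in A\setminus B).
\]
The \emph{low window} $W$ is fixed for the block. It is either $[a/(1+\omega),a]$ for some $0\le a<b/r$, or the \emph{null window} $[0,\zeta b]$. If $|A|=1$, only $c^A$ is required, and we put $c^\emptyset=0$.

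A \emph{witness} consists of disjoint blocks $A_1,\dots,A_p$ at levels $b_1,\dots,b_p$ such that, with $A_{\ne i}=\bigcup_{i'\ne i}A_{i'}$, every codeword $c$ of the $i$th block satisfies
\[
c(A_{\ne i})\le\rho b_i|A_i|\qquad\text{and}\qquad c_j\le\rho b_i\quad(j\in A_{\ne i}).
\]
We let $N(C;r,\omega,\rho,\zeta)$ be the largest size $\sum_i|A_i|$ of a witness.
\end{definition}

For $\zeta=0$ this is the definition of \cite{KPS26} in other variables. Namely, for $\eta\in(0,1)$,
\begin{equation}\label{eq:dictionary}
\CVNRD(C,\eta,\chi,\rho)=N\Big(C;\ \frac1{(1-\eta)(1+\eta\chi)},\ \eta\chi,\ \rho,\ 0\Big).
\end{equation}
Taking $\zeta>0$ lets negligible entries of different magnitudes count as one low value. Our bounds depend only polylogarithmically on $1/\zeta$, so one may think of $\zeta$ as $m^{-10}$. The amendment has no effect if $0\in C$ and the nonzero entries within each codeword differ by factors less than $1/\zeta$. Proposition~\ref{prop:zeta} shows that it cannot be omitted in general.

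\subsubsection{A Sharp Classification}

For $\eps\in(0,1)$, define
\[
R(\eps)=\sqrt{\frac{1+\eps}{1-\eps}}.
\]

\begin{theorem}\label{thm:main}
Let $C\subseteq\R^m_{\ge0}$ be a code, and let $N=N(C;r,\omega,\rho,\zeta)$ with parameters as in Definition~\ref{def:N}. Let $\eps\in(0,1)$, $\delta\in(0,1]$ and $R=R(\eps)$.
\begin{enumerate}
\item If $r\ge(1+\delta)R$, then
\[
\US(C,\eps)=\Omega\Big(N\cdot\min\Big\{1,\frac{\delta}{\rho R}\Big\}\cdot\frac{\delta}{(1+\delta)R-1}\Big).
\]
\item If $r\le R/(1+\delta)$ and $\zeta>0$, then
\[
\US(C,\eps),\ \RS(C,\eps)=O\Big(\frac{N}{\rho\,\omega^2\delta^2}\,\log^6\frac{2m}{\delta\omega\zeta}\Big).
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The two parts allow the same $\omega,\rho,\zeta$, and $\delta$ may be arbitrarily small. They therefore determine the best accuracy attainable within any size budget, taken up to polylogarithmic factors.

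\begin{corollary}\label{cor:threshold}
Let $(C_n)$ be codes of lengths $m_n\ge2$, and let $f(n)\ge1$. Call a sequence \emph{small} if it is $O(f(n)\log^{O(1)}m_n)$. Let $r^*$ be the infimum of the $r>1$ for which $N(C_n;r,1,1,1/(rm_n))$ is small. Let $\eps^*$ be the infimum of the $\eps\in(0,1)$ for which $\US(C_n,\eps)$ is small. If either set is nonempty, then both are, and
\[
\eps^*=\frac{(r^*)^2-1}{(r^*)^2+1}.
\]
\end{corollary}

\begin{proof}
If $r$ is in the first set, part 2 puts every $\eps$ with $R(\eps)>r$ in the second. If $\eps$ is in the second set, part 1 puts every $r>R(\eps)$ in the first.
\end{proof}

Part 1 also proves the conjecture of \cite{KPS26} for their unamended parameter, and it removes the factor $\eps$ from \eqref{eq:oldlower}.

\begin{corollary}\label{cor:conjecture}
If $\eps\le1/2$ and $r\ge1+4\eps$, then $\US(C,\eps)=\Omega(N\min\{1,\eps/\rho\})$. In particular, for $\eps<1/10$, $\chi\le1/2$ and $\rho\le\eps$,
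\[
\US(C,\eps)=\Omega\big(\CVNRD(C,10\eps,\chi,\rho)\big).
\]
\end{corollary}

\begin{proof}
Take $\delta=\eps$. Since $R\le1+2\eps$, we have $(1+\delta)R\le1+4\eps$. For the second statement, use \eqref{eq:dictionary} and $(1-10\eps)(1+5\eps)\le1-5\eps$.
\end{proof}

To compare part 2 with \eqref{eq:oldupper}, take $\delta=\eps/3$. The bound then applies at every separation $\eta\le\eps/4$, with overhead $\widetilde O(1/(\rho\chi^2\eta^2\eps^2))$. Throughout, $\widetilde O$ hides powers of the logarithm in Theorem~\ref{thm:main}. At $\eta=\eps/4$ the overhead is $\widetilde O(1/(\rho\chi^2\eps^4))$.

\subsubsection{Tightness of the Bounds}

The polynomial factors in part 2 and in Corollary~\ref{cor:conjecture} are attained.

\begin{theorem}\label{thm:tight}
Let $\omega\in(0,1]$. In each of the following cases there are codes with arbitrarily large $N=N(C;r,\omega,\rho,\zeta)$ that satisfy the stated bound.
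\begin{enumerate}
\item If $1<r\le2$, $0<\rho\le1/16$, $0\le\zeta\le\rho$, $0<\delta\le10^{-3}$ and $R(\eps)=(1+\delta)r$, the bound is
\[
\US(C,\eps)=\Omega\Big(\frac{N}{\rho\,\omega^2\delta^2\,\log(1/(\rho\omega\delta))}\Big).
\]
\item If $0<\eps\le1/2$, $r=1+4\eps$, $\rho\in(0,1]$ and $0\le\zeta<1/r$, the bound is $\US(C,\eps)=O(N\min\{1,\eps/\rho\})$.
\end{enumerate}
\end{theorem}

The hypothesis $\zeta>0$ is needed as well.

\begin{proposition}\label{prop:zeta}
For every $k\ge3$ there is a code of length $m=k^2$ with $\US(C,1/2)=\Omega(m)$ and $N(C;r,\omega,\rho,0)\le4k+3$ for all $r>1$ and $\omega,\rho\in(0,1]$.
\end{proposition}

Thus \eqref{eq:oldupper} is false as literally stated. Its proof in \cite[Section 6]{KPS26} sorts into windows only those entries that are at least $m^{-3}$ times the largest entry of the codeword. The null window accounts for the remaining entries.

\subsubsection{Applications to Bounded Aspect Ratio}

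Let $C_0\subseteq(\{0\}\cup[1,k])^m$, now without closure under scaling. The parameter $\BACNRD(C_0,\gamma)$ of \cite{KPS26} is the largest total size of disjoint sets $A_i$, each equipped with a subcode that vanishes on the other sets and has the following property. If $|A_i|=1$, the subcode is nonzero on $A_i$. Otherwise there are thresholds $t_j\in[0,k]$ such that the subcode realizes every choice between $c_j\ge t_j+\gamma$ and $c_j\le t_j-\gamma$ for $j\in A_i$.

\begin{corollary}\label{cor:bounded}
For constant $k$ and $\eps\in(0,1)$,
\[
\US(C_0,\eps)=O\big(\BACNRD(C_0,\eps/15)\cdot\eps^{-2}\log^7(2m/\eps)\big).
\]
\end{corollary}

The bound in \cite[Theorem 1.4]{KPS26} has the factor $\eps^{-4}$ and margin $\eps/(256\log m)$. Their bound for valued CSPs with a fixed predicate is derived from that theorem, so it also improves from $\eps^{-4}$ to $\eps^{-2}$.

Our upper bounds are existential, and we do not claim that the powers of the logarithm are optimal. For Boolean codes, \cite{LMW26} has a better dependence on $m$.

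\subsection{Technical Overview}

\paragraph{Adding Codewords.}
A sparsifier may put large weights on the small off-block entries of a codeword. Unbiasedness is used in \cite{KPS26} to rule this out. We use instead that a sparsifier also preserves sums of codewords. Adding one codeword from each block and applying the Sauer--Shelah lemma merges the witness into a single shattered set. Two test vectors on that set give the lower bound.

\paragraph{Sampling in One Round.}
The sparsifiers of \cite{KPS26} are built by halving the coordinate set $O(\log m)$ times. Variation within a factor $r$ is invisible to our parameter and could cause a loss in every round, so we sample only once. Each coordinate receives a score $s_j$ that reflects the blocks through it. These scores play the role of the inverse edge strengths of \cite{BK96} and the sensitivities of \cite{LS10}. To bound their sum we follow the peeling and subsampling strategy of \cite{KPS26}. We replace their pigeonhole step by a planting argument, like those used for the spread lemma \cite{ALWZ21,MNSZ22}.

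\paragraph{Paying the Ratio Once.}
For each threshold $u$, we construct a small family of sets that contains, for every normalized codeword $c$, a set between $\{j:c_j\ge us_j\}$ and $\{j:c_j\ge us_j/r\}$. The construction adapts the disambiguation algorithm of Alon, Hanneke, Holzman and Moran \cite{AHHM21}, using a count of labelled shattered sets as in \cite{ABCH97}. Partial concept classes also underlie the additive results of \cite{AMMSW26,AHMW26}. Here the scores make the logarithm of the family size proportional to $1/u$, which is what relative error requires. Stacking the sets gives a vector $h$ that lies essentially between $c$ and $rc$, and sampling preserves all such $h$ to within $1\pm O(\delta)$.

\section{Preliminaries}

Logarithms are in base $2$, and $x_+=\max\{x,0\}$. Inequalities between vectors are coordinatewise.

\subsection{Sparsification Definitions}

We call $w\ge0$ an \emph{$R$-approximation} of $C$ if
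\[
\wt(c)/R\le\langle w,c\rangle\le R\,\wt(c)\qquad\text{for all }c\in C.
\]
Then $w$ is an $R(\eps)$-approximation exactly when $\sqrt{1-\eps^2}\,w$ is a $(1\pm\eps)$-sparsifier. These inequalities extend to nonnegative combinations of codewords.

Every nonempty subset of a block is a block at the same level, using some of the same codewords. A single block is a witness, so $N\ge1$. Restricting the coordinates of a code cannot increase $N$.

\subsection{Sauer--Shelah and Concentration}

A set family \emph{shatters} $A$ if its traces on $A$ include all subsets of $A$. The Sauer--Shelah lemma \cite{Sau72,She72} says that a family on $n$ points that shatters no set larger than $d$ has at most $\sum_{i\le d}\binom ni$ members. The binary entropy bound gives $\sum_{i\le n/10}\binom ni\le2^{0.47n}$ and $\sum_{i\le n/100}\binom ni\le2^{0.09n}$. The first estimate yields the form that we use.

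\begin{lemma}\label{lem:SS}
A family of at least $2^{n/2}$ subsets of an $n$-element set, $n\ge1$, shatters a set of size more than $n/10$.
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $X_j$ be independent with $\E X_j=0$, $|X_j|\le M$ and $\sum_j\E X_j^2\le v$. For every $t>0$,
\[
\Pr\Big[\Big|\sum_jX_j\Big|>\sqrt{2vt}+\tfrac23Mt\Big]\le2e^{-t}.
\]
\end{lemma}

\section{Lower Bounds Against All Sparsifiers}

In this section we prove part 1 of Theorem~\ref{thm:main}. Say that $A$ is \emph{conically shattered at ratio $\lambda$} if, for each $B\subseteq A$, some nonnegative combination $v$ of codewords has $v_j\ge1$ on $B$ and $v_j\le1/\lambda$ on $A\setminus B$.

\subsection{Merging the Blocks}

\begin{lemma}\label{lem:merge}
For every $\gamma>0$, some set of size $\Omega(N\min\{1,\gamma/\rho\})$ is conically shattered at ratio $(1/r+\gamma)^{-1}$.
\end{lemma}

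\begin{proof}
Take a witness of size $N$, and scale its codewords so that every level is $1$. Keep each block independently with probability $\theta=\min\{1,\gamma/(400\rho)\}$, and let $S$ be the union of the kept blocks. For $B\subseteq S$, let $v^B$ be the sum over kept blocks $A_i$ of the codeword with pattern $B\cap A_i$. For $j\in S$, let $e^B_j$ be the part of $v^B_j$ contributed by the blocks that do not contain $j$. Then
\[
v_j^B\ge1\quad(j\in B),\qquad v_j^B\le1/r+e_j^B\quad(j\in S\setminus B).
\]

Let $\bar e$ be the average of $e^B(S)$ over $B\subseteq S$. Two distinct blocks are both kept with probability $\theta^2$, so $\E\bar e\le\theta^2\rho N$. Hence $\E[\,|S|-\bar e/(2\theta\rho)\,]\ge\theta N/2$. Fix an outcome that attains this bound. It has $n:=|S|\ge\theta N/2$ and $\bar e\le2\theta\rho n\le\gamma n/200$. If $n\le2$, any one coordinate of $S$ proves the lemma, with $v=0$ for the empty pattern. So assume $n\ge3$.

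At least half of the sets $B$ have $e^B(S)\le\gamma n/100$. For each of them, $F_B=\{j\in S:e_j^B>\gamma\}$ has size at most $n/100$. There are at most $2^{0.09n}$ sets this small, so some $F$ equals $F_B$ for at least $2^{0.91n-1}$ of these $B$. They have at least $2^{0.9n-1}\ge2^{n/2}$ distinct traces on $S\setminus F$. By Lemma~\ref{lem:SS}, they shatter a set $A\subseteq S\setminus F$ of size more than $0.099n$. The corresponding vectors $v^B$ shatter $A$ conically at the required ratio.
\end{proof}

\subsection{Concluding the Lower Bound}

\begin{lemma}\label{lem:oneblock}
If $A$ is conically shattered at ratio $\lambda>R\ge1$, then every $R$-approximation of $C|_A$ has size at least
\[
|A|\cdot\frac{\lambda^2-R^2}{(\lambda-1)(\lambda+R^2)}.
\]
\end{lemma}

\begin{proof}
Let $w$ be such an approximation, of size $t$. Put $x=Rw$ and $D=R^2$. Every nonnegative combination $v$ of codewords satisfies $\sum_{j\in A}(x_j-D)v_j\le0$ and $\sum_{j\in A}(1-x_j)v_j\le0$. Use the pattern $\{j:x_j>D\}$ in the first inequality and the pattern $\{j:x_j<1\}$ in the second. This gives
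\[
\lambda\sum_j(x_j-D)_+\le\sum_j(D-x_j)_+,\qquad
\lambda\sum_j(1-x_j)_+\le\sum_j(x_j-1)_+.
\]
Adding $\lambda$ times the second to the first, we get $\sum_{j\in A}g(x_j)\le0$, where
\[
g(x)=\lambda(x-D)_+-(D-x)_++\lambda^2(1-x)_+-\lambda(x-1)_+.
\]
The function $g$ is linear on $[0,1]$ and on $[1,D]$. It has $g(0)=\lambda^2-D$ and $g(1)=1-D$, and it equals $-\lambda(D-1)$ on $[D,\infty)$. So $g\ge-\lambda(D-1)$ on $[0,\infty)$, and
\[
(|A|-t)(\lambda^2-D)\le t\lambda(D-1).
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Put $\gamma=\delta/(6R)$ and $\lambda=(1+\delta/2)R$. Since $r\ge(1+\delta)R$ and $\delta\le1$, we have $1/r+\gamma\le1/\lambda$. Lemma~\ref{lem:merge} gives a set $A$ of size $\Omega(N\min\{1,\delta/(\rho R)\})$ that is conically shattered at ratio $\lambda$. Apply Lemma~\ref{lem:oneblock} to $C|_A$, using $\lambda^2-R^2\ge\delta R^2$, $\lambda+R^2\le\frac52R^2$ and $\lambda\le(1+\delta)R$.
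\end{proof}

\section{Sparsifying Down to the Threshold}

We turn to part 2 of Theorem~\ref{thm:main}. In this section $\zeta>0$, and
\[
\Lambda=\log\frac{2m}{\delta\omega\zeta},\qquad C_1=\{c\in C:\wt(c)\le1\}.
\]
A \emph{unit block} is a block whose codewords have weight at most $1$. The \emph{mass} of a unit block $A$ at level $b$ is $b|A|$, which is at most $1$.

\subsection{Extracting a Witness From Disjoint Blocks}

\begin{lemma}\label{lem:extract}
If $A_1,\dots,A_p$ are disjoint unit blocks, each of mass at least $\sigma\in(0,1]$, then $N=\Omega(\rho\sigma\sum_i|A_i|)$.
\end{lemma}

\begin{proof}
Let block $i$ have size $n_i$, level $b_i$ and codewords $c^{i,B}$. At the cost of a factor $2$, we may assume that all $n_i<100$ or that all $n_i\ge100$.

\emph{Small blocks.} Here $b_i\ge\sigma/100$. Replace each block by one of its singleton sub-blocks, and keep each singleton independently with probability $\theta=\rho\sigma/200$. Given that singleton $i$ is kept, its codeword has expected weight at most $\theta$ on the other kept coordinates. With probability at least $1/2$, this weight is at most $2\theta\le\rho b_i$. The kept singletons with this property form a witness, and its expected size is at least $\theta p/2$.

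\emph{Large blocks.} Put $\kappa=1/40$ and $\theta=\kappa^2\rho\sigma$. Make the following independent choices. Keep each block with probability $\theta$, choose $Y\subseteq[m]$ uniformly, and choose a uniform pattern $B_i\subseteq A_i$ for each $i$. Let $X_i$ be the union of the kept blocks other than $A_i$.

Call a pattern $B\subseteq A_i$ \emph{light} if $c^{i,B}(X_i)\le\kappa\rho b_in_i$. By Markov's inequality, $B_i$ is light with probability at least $1-\kappa$. For light $B$, the set
\[
F_{i,B}=\{j\in X_i:c^{i,B}_j>\rho b_i\}
\]
has size at most $\kappa n_i$. For $V\subseteq X_i$, let $\phi_i(V)$ be the fraction of all patterns $B\subseteq A_i$ that are light and have $F_{i,B}\cap V=\emptyset$. Put $V_i=(Y\cap X_i)\setminus F_{i,B_i}$.

Condition on the set of kept blocks. Given $B_i=B$, the probability that $V_i=V$ is $2^{|F_{i,B}|-|X_i|}$ if $F_{i,B}\cap V=\emptyset$, and is zero otherwise. Therefore
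\[
\Pr[B_i\text{ is light and }V_i=V]\le\phi_i(V)\,2^{\kappa n_i-|X_i|}.
\]
Summing over $V$, the probability that $B_i$ is light and $\phi_i(V_i)<2^{-2\kappa n_i}$ is at most $2^{-\kappa n_i}$.

Call $i$ \emph{good} if its block is kept, $B_i$ is light, $\phi_i(V_i)\ge2^{-2\kappa n_i}$, and $|Y\cap A_i|\ge n_i/3$. The last three conditions do not depend on whether block $i$ is kept. Using Hoeffding's inequality for the last one, they all hold with probability at least
\[
1-\kappa-2^{-\kappa n_i}-e^{-n_i/18}\ge1/2.
\]
Fix an outcome in which the good blocks have total size $G\ge\frac\theta2\sum_in_i$.

Let $F$ be the union of the sets $F_{i,B_i}$ over good $i$, so that $|F|\le\kappa G$. For good $i$, put $A'_i=(A_i\cap Y)\setminus F$. Then $A'_{i'}\subseteq V_i$ for distinct good $i,i'$. If $|A'_i|<n_i/4$, then $A_i$ contains more than $n_i/12$ points of $F$. Such blocks have total size at most $12\kappa G\le G/2$, and we discard them.

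For each remaining $i$, the patterns counted by $\phi_i(V_i)$ have at least $2^{|A'_i|-2\kappa n_i}\ge2^{|A'_i|/2}$ traces on $A_i'$. By Lemma~\ref{lem:SS}, they shatter a set $A_i''\subseteq A_i'$ with $|A_i''|\ge n_i/40=\kappa n_i$. Their codewords make $A_i''$ a block at level $b_i$. On the other sets $A''_{i'}$, these codewords have entries at most $\rho b_i$ and total weight at most $\kappa\rho b_in_i\le\rho b_i|A_i''|$. So the sets $A_i''$ form a witness of size at least $G/80$.
\end{proof}

\subsection{Defining the Scores}

\begin{lemma}\label{lem:scores}
There is a vector $s\in[1/m,4]^m$, whose entries are integer powers of $1+\omega$, such that $\wt(s)=O(N\log(2m)/\rho)$ and every unit block $A$ at level $b$ satisfies
\begin{equation}\label{eq:score}
b|A|\le\max_{j\in A}s_j.
\end{equation}
\end{lemma}

\begin{proof}
For $t=0,\dots,\lceil\log m\rceil$, let $U_t$ be the union of a maximal family of disjoint unit blocks of mass at least $2^{-t}$. By Lemma~\ref{lem:extract}, $|U_t|=O(2^tN/\rho)$. Let $s_j$ be the maximum of $1/m$ and the numbers $2^{1-t}$ with $j\in U_t$, rounded up to a power of $1+\omega$. Rounding at most doubles an entry, so $\wt(s)\le2+4\sum_t2^{-t}|U_t|$, as required.

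Inequality \eqref{eq:score} is immediate for a block of mass less than $1/m$. Any other unit block has mass in $[2^{-t},2^{1-t})$ for some $t$ in our range. By maximality it meets $U_t$, where $s_j\ge2^{1-t}$.
\end{proof}

Fix this vector $s$. Applying \eqref{eq:score} to singletons shows that $c\le s$ for every $c\in C_1$.

\subsection{Approximating the Level Sets}

Put $\alpha=\delta/8$ and $\tau=\alpha/(4m)$.

\begin{lemma}\label{lem:sandwich}
There is $Q=O(\Lambda^4/\omega^2)$ with the following property. For every $u\in[\tau,1]$, there is a family $\mathcal H_u$ of at most $e^{Q/u}$ subsets of $[m]$ such that each $c\in C_1$ has some $H\in\mathcal H_u$ with
\[
\{j:c_j\ge us_j\}\subseteq H\subseteq\{j:c_j\ge us_j/r\}.
\]
\end{lemma}

\begin{proof}
Write $\beta=1+\omega$. We label the entries of each $c\in C_1$ as follows.
\begin{itemize}
\item If $c_j\ge us_j$, the entry gets a \emph{high} label, namely the interval $[b,\beta b)$ with $b\in u\beta^{\Z}$ that contains it. Since $s_j\in\beta^\Z$, we have $us_j\le b\le1$.
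\item If $c_j<us_j/r$, the entry gets a \emph{low} label. This is $[0,\zeta u/m]$ if $c_j$ lies in that interval. Otherwise it is the interval $[a/\beta,a)$ with $a\in(u/r)\beta^\Z$ that contains $c_j$, and then $\zeta u/m<a\le us_j/r$.
\item All other entries are unlabelled.
\end{itemize}
High and low labels are always regarded as distinct. Because $b\in[u/m,1]$ and $a\in[\zeta u/m,4u]$, the total number of labels is at most some $L=O(\Lambda/\omega)$ that does not depend on $u$.

A \emph{cube} of a subcode $P\subseteq C_1$ is a set $A\subseteq[m]$, with one low and one high label for each $j\in A$, such that all $2^{|A|}$ combinations of these labels occur in $P$. Let $f(P)$ be the number of cubes of $P$. The empty cube is counted when $P\ne\emptyset$, and $f(\emptyset)=0$.

\emph{Cubes are small.} Consider a nonempty set $A'$ of coordinates of a cube that share the same pair of labels, with high label $[b,\beta b)$. We claim that $A'$ is a unit block at level $b$. Choose one codeword for each pattern on $A'$. If the low label is $[0,\zeta u/m]$, it lies in the null window, as $b\ge u/m$. If it is $[a/\beta,a)$, then $a\le us_j/r\le b/r$ for $j\in A'$. Let $a'<a$ be the largest low entry on $A'$ among the finitely many chosen codewords. Then $[a'/\beta,a']$ is a valid low window. This proves the claim.

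By \eqref{eq:score}, $b|A'|\le\max_{j\in A'}s_j\le b/u$, so $|A'|\le1/u$. Hence every cube has at most $L^2/u$ coordinates, and
\begin{equation}\label{eq:cubes}
f(C_1)\le(1+mL^2)^{L^2/u}.
\end{equation}

\emph{A splitting inequality.} Let $P_{j,x}$ consist of the words of $P$ with label $x$ at $j$. If $x$ is low and $y$ is high, then
\begin{equation}\label{eq:split}
f(P)\ge f(P_{j,x})+f(P_{j,y}).
\end{equation}
Indeed, a cube of either subcode is a cube of $P$ that avoids $j$. A cube common to both gives a further cube of $P$, obtained by adding $j$ with labels $x,y$.

\emph{Constructing $H$.} Given $c\in C_1$, start with $P=C_1$ and process $j=1,\dots,m$. Guess ``high'' if $f(P_{j,y})>f(P)/2$ for some high label $y$, and guess ``low'' otherwise. A \emph{mistake} occurs if $c_j$ has a label $z$ of the opposite kind. In that case, correct the guess and replace $P$ by $P_{j,z}$. Otherwise leave $P$ unchanged. Let $H$ be the set of coordinates whose final guess is high. It contains all high entries of $c$ and no low entry, so it satisfies the required inclusions.

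Each mistake at least halves $f(P)$. For a wrong low guess this follows from the guessing rule, and for a wrong high guess it follows from \eqref{eq:split}. Since $c$ stays in $P$, we always have $f(P)\ge1$. So there are at most $\log f(C_1)$ mistakes. Their positions and labels determine the entire run. By \eqref{eq:cubes}, the number of possible sets $H$ is at most
\[
(1+mL)^{(L^2/u)\log(1+mL^2)}=\exp\big(O(L^2\Lambda^2)/u\big).\qedhere
\]
\end{proof}

\subsection{Building the Sparsifier}

Let $u_k=(1+\alpha)^{-k}$, and let $K=O(\Lambda/\delta)$ be the least integer with $u_K\le\tau$. Increase $Q$ if necessary, keeping $Q=O(\Lambda^4/\omega^2)$, so that $2Ke^{-Q}\le1/(4m)$. Put
\[
Z=4KQ/\alpha,\qquad p_j=\min\{1,Zs_j\}.
\]
Independently for each $j$, let $w_j=1/p_j$ with probability $p_j$, and let $w_j=0$ otherwise. Then $\E w=\one$, and the expected size of $w$ is at most
\begin{equation}\label{eq:size}
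Z\,\wt(s)=O\Big(\frac{N\Lambda^6}{\rho\,\omega^2\delta^2}\Big).
\end{equation}

\begin{lemma}\label{lem:sample}
With probability at least $1-1/(4m)$, the vector $w$ is a $(1+\delta)r$-approximation of $C$.
\end{lemma}

\begin{proof}
The variable $(w_j-1)s_j$ has mean zero, absolute value at most $1/Z$, and variance at most $s_j/Z$. Fix $0\le k<K$ and $H\in\mathcal H_{u_k}$, and apply Lemma~\ref{lem:bernstein} with $t=2Q/u_k$. Since $\sqrt{2s(H)t/Z}\le\alpha s(H)+t/(2\alpha Z)$, we obtain
\begin{equation}\label{eq:sets}
\Big|\sum_{j\in H}(w_j-1)s_j\Big|\le\alpha s(H)+\frac{2t}{\alpha Z}=\alpha s(H)+\frac1{Ku_k}
\end{equation}
except with probability $2e^{-2Q/u_k}$. By a union bound, \eqref{eq:sets} holds for all such $k$ and $H$ except with probability $2Ke^{-Q}\le1/(4m)$. Assume that it does.

By scaling, it is enough to consider $c\in C$ with $\wt(c)=1$. Choose $H_k\in\mathcal H_{u_k}$ for $c$ by Lemma~\ref{lem:sandwich}, and define
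\[
h_j=s_j\sum_{k=0}^{K-1}(u_k-u_{k+1})\,\one[j\in H_k].
\]
Write $x=c_j/s_j\in[0,1]$. Only indices with $u_k\le rx$ contribute to the sum, so it is at most $rx$. Every $k<K$ with $u_k\le x$ contributes, so the sum is at least $x/(1+\alpha)-u_K$. Thus
\begin{equation}\label{eq:h}
h/r\le c\le(1+\alpha)(h+\tau s).
\end{equation}
Multiply \eqref{eq:sets} by $u_k-u_{k+1}\le\alpha u_k$ and sum over $k$. This gives
\[
|\langle w,h\rangle-\wt(h)|\le\alpha\,\wt(h)+\alpha.
\]

Both $s_j$ and $w_js_j$ are at most $4$, so $\tau\,\wt(s)\le\alpha$ and $\tau\langle w,s\rangle\le\alpha$. By \eqref{eq:h}, $1-2\alpha\le\wt(h)\le r$. Using \eqref{eq:h} once more,
\begin{align*}
\langle w,c\rangle&\le(1+\alpha)\big((1+\alpha)r+2\alpha\big)\le(1+\alpha)(1+3\alpha)r\le(1+\delta)r,\\
\langle w,c\rangle&\ge\frac{(1-\alpha)(1-2\alpha)-\alpha}{r}\ge\frac{1-\delta/2}r\ge\frac1{(1+\delta)r}.\qedhere
\end{align*}
\end{proof}

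\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Restricting the coordinates increases neither $N$ nor $m$, and a restriction on which every codeword vanishes is trivial. So it suffices to treat $C$ itself.

Since $(1+\delta)r\le R$, Lemma~\ref{lem:sample} shows that $w'=\sqrt{1-\eps^2}\,w$ is a $(1\pm\eps)$-sparsifier with probability at least $1-1/(4m)$. With probability at least $1/2$, its size is at most twice the bound \eqref{eq:size}. This proves the bound on $\US$.

For $\RS$ we must also restore unbiasedness. Output $w'$ with probability $1-1/(2m)$. Otherwise output the positive multiple of $\one$ that makes the overall expectation equal to $\one$. The failure probability is less than $1/m$, and the expected size grows by at most $1/2$.
\end{proof}

\section{Showing That the Bounds Are Tight}

\subsection{Tightness of the Upper Bound}

Fix parameters as in part 1 of Theorem~\ref{thm:tight}. Let $q$ be a power of two with $1/\rho\le q<2/\rho$, and let $n=q^d$ be the least power of $q$ that is at least $q^2/\delta^3$. Let $\Gamma$ be the set of integer powers of $1+2\omega$ in $[1,2)$, so that $|\Gamma|=\Theta(1/\omega)$.

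The coordinates form $M=|\Gamma|^2$ \emph{classes}, one for each pair $(a,b)\in(4\rho\Gamma)\times\Gamma$. Note that $a<8\rho\le1/2$. Each class is a copy of $\mathbb F_q^d$. Let $\mathcal E$ consist of the affine hyperplanes of $\mathbb F_q^d$ and the empty set, so that $|\mathcal E|\le2n$.

A \emph{base word} is formed by choosing a set $E\in\mathcal E$ separately in each class $(a,b)$, and placing $b$ on $E$ and $a$ on the rest of the class. The code $C$ consists of the words obtained from a base word by multiplying any subset of its entries by $r$, together with their positive multiples.

\begin{claim}\label{clm:smallN}
Every witness of $C$ has just one block, and its size is $O(\log(1/(\rho\omega\delta)))$.
\end{claim}

\begin{proof}
Before scaling, all entries lie in $[4\rho,4)$. So each entry of a codeword exceeds $\rho$ times any other. This rules out witnesses with two blocks. As $\zeta\le\rho$, it also shows that a block $A$ with $|A|\ge2$ cannot use the null window. Its low window $W_0$ and its high window $W_1$ therefore each have endpoint ratio $1+\omega$. Every point of $W_1$ exceeds $r$ times every point of $W_0$.

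Let $V$ be the set of the at most $4|\Gamma|$ unscaled entry values. The \emph{type} of a scaling factor $\lambda$ is the pair $(V\cap\lambda^{-1}W_0,\,V\cap\lambda^{-1}W_1)$. Each of these $2|V|$ membership conditions holds on an interval of $\lambda$, so there are at most $8|V|+1$ types.

Consider the patterns on $A$ whose codewords have a given type, represented by $\lambda$. The numbers $\lambda x$ and $\lambda rx$ never lie in opposite windows. So within this type, the base entry at $j$ determines whether $j$ belongs to the pattern. If membership varies for some $j$ in class $(a,b)$, then, since $ra<b$, the set $\{\lambda a,\lambda ra\}$ meets $W_0$ and the set $\{\lambda b,\lambda rb\}$ meets $W_1$. By the spacing of $\Gamma$, at most two values of $a$ and two values of $b$ do so. Hence the pattern is determined by the sets $E$ chosen in at most four fixed classes. We conclude that $2^{|A|}\le(8|V|+1)(2n)^4$.
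\end{proof}

\begin{claim}\label{clm:largeUS}
Every $(1+\delta)r$-approximation of $C$ has size $\Omega(1/(\rho\omega^2\delta^2))$.
\end{claim}

\begin{proof}
Let $w$ be such an approximation, with support $T$. We may assume that $|T|\le Mq/\delta^2$. Each base word $x$ has $4\rho Mn\le\wt(x)\le10\rho Mn$. By the choice of $n$, it also has $x(T)\le2|T|\le\delta\,\wt(x)$.

Test $w$ on the word obtained by multiplying $x$ by $r$ on $T$, and on the word obtained by multiplying $x$ by $r$ off $T$. Since $r\le2$, the two tests give
\[
\langle w,x\rangle\le(1+\delta)^2\wt(x),\qquad\langle w,x\rangle\ge\frac{1-\delta}{1+\delta}\wt(x).
\]
So every base word satisfies $|\langle w-\one,x\rangle|\le3\delta\,\wt(x)\le60\delta Mn/q$.

For each class, let $\Delta$ be the difference between the maximum and the minimum of $w(E)-|E|$ over $E\in\mathcal E$. Up to an additive constant, $\langle w-\one,x\rangle$ is the sum over classes of $(b-a)(w(E)-|E|)$. The sets $E$ are chosen separately and $b-a\ge1/2$, so the numbers $\Delta$ sum to at most $240\delta Mn/q$. At least half of the classes therefore have $\Delta\le480\delta n/q$.

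Fix such a class. Let $\mu$ be the total weight of $w$ on it, and let $t$ be the number of nonzero weights in it. For a uniformly random hyperplane $E$, the mean of $w(E)-|E|$ is $(\mu-n)/q$, while the empty set gives the value $0$. Thus $|\mu-n|\le q\Delta\le n/2$.

Each point lies in $E$ with probability $1/q$. By symmetry, all pairs of distinct points have the same covariance, and it is determined by the fact that $|E|$ is constant. Together with Cauchy--Schwarz, this gives
\[
\Delta^2\ge\mathrm{Var}\,w(E)=\frac{q-1}{q^2}\cdot\frac n{n-1}\Big(\sum_jw_j^2-\frac{\mu^2}n\Big)\ge\frac{\mu^2}{2q}\Big(\frac1t-\frac1n\Big),
\]
where the sum is over the class. Hence $1/t\le1/n+O(\delta^2/q)$, and so $t=\Omega(q/\delta^2)$. Summing over these classes gives $|T|=\Omega(Mq/\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 1]
Take $k$ copies of $C$ on disjoint coordinate sets, with each codeword supported on one copy. A block lies within one copy, because of its all-high codeword, and its nonempty patterns use codewords of that copy. If the block has at least two coordinates, a mixed pattern shows that its low window excludes zero. So its empty pattern uses that copy too. By Claim~\ref{clm:smallN}, $N=O(k\log(1/(\rho\omega\delta)))$. One singleton from each copy shows that $N\ge k$. An approximation of the whole code restricts to an approximation of each copy, so Claim~\ref{clm:largeUS} gives $\US=\Omega(k/(\rho\omega^2\delta^2))$.
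\end{proof}

\subsection{Tightness of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:tight}, part 2]
Put $p=1+\lfloor\rho/(5\eps)\rfloor$ and take any $k>p$. On the coordinates $[p]\times[k]$, let $C$ consist of the positive multiples of
\[
\one_{\{i\}\times[k]}+5\eps\,\one_{[p]\times B}\qquad(i\in[p],\ B\subseteq[k]).
\]
Each set $\{i\}\times[k]$ is a block at level $1+5\eps>r$, with low value $1$. Since $5\eps(p-1)\le\rho$, these blocks form a witness, and $N=pk$.

The code spans a space of dimension at most $p+k\le2k$. By Carath\'eodory's theorem for cones, any sum of coordinate functionals on this space is a nonnegative combination of at most $2k$ of its terms. So every restriction of $C$ has an exact sparsifier of size at most $2k=2N/p\le2N\min\{1,5\eps/\rho\}$.
\end{proof}

\subsection{Necessity of the Null Window}

\begin{proof}[Proof of Proposition~\ref{prop:zeta}]
Split $[m]$ into groups $G_1,\dots,G_k$ of size $k$. For $i\in[k]$ and $B\subseteq G_i$, define
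\[
c^{i,B}_j=\begin{cases}1&j\in B,\\ 4^{-j}/(100k)&j\in G_i\setminus B,\\ 1/k&j\notin G_i.\end{cases}
\]
Let $C$ consist of the positive multiples of these words. The groups form a witness that uses null windows, so $N(C;4,1,1,1/100)=m$. Part 1 of Theorem~\ref{thm:main}, with $\eps=1/2$ and $\delta=1$, gives $\US(C,1/2)=\Omega(m)$.

Now let $\zeta=0$. All entries are positive, so both windows of a block with at least two coordinates have endpoint ratio at most $2$. If two entries of $c^{i,B}$ are within a factor $2$, then both are $1$ or both are $1/k$. Suppose that a block has at least four coordinates, among them $x,y,z$. Before scaling, a codeword for a pattern of size two must equal $1$ on the pattern and $1/k$ on the rest of the block. The pattern $\{x,y\}$ then puts $x$ and $z$ in different groups, while the pattern $\{x,z\}$ puts them in the same group. So every block has at most three coordinates.

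Take any witness, and let $\lambda c^{i,B}$ be the all-high codeword of its first block. The level of that block is at most $\lambda$, so this codeword has weight at most $3\lambda$ on the other blocks. Each coordinate outside $G_i$ carries weight $\lambda/k$, so the other blocks contain at most $3k$ such coordinates. The witness therefore has size at most $3+k+3k$.
\end{proof}

\section{Applications to Codes With Bounded Aspect Ratio}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
Let $C$ be the closure of $C_0$ under positive scaling. Take $r=1+\eps/2$, $\delta=\eps/3$, $\omega=1$ and $\rho=\zeta=1/(2k)$. Then $(1+\delta)r\le1+\eps\le R(\eps)$, so Theorem~\ref{thm:main} gives $\US(C_0,\eps)=O(N\eps^{-2}\log^6(2m/\eps))$. It remains to show that $\BACNRD(C_0,\eps/15)=\Omega(N/\log(2/\eps))$.

Consider a block $A$ at level $b$ in a witness of size $N$. For each nonempty pattern $B$, write $c^B=\lambda_By^B$ with $y^B\in C_0$, and put $t_B=b/\lambda_B$. A high entry of $y^B$ lies in both $[t_B,2t_B]$ and $[1,k]$, so $t_B\in[1/2,k]$. The entries of $y^B$ on the other blocks are at most $\rho t_B<1$, so they are zero.

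Cover $[1/2,k]$ by $J=O(1/\eps)$ intervals $[t,(1+\eps/10)t]$ with $t\in[1/2,k]$. If $|A|<2\log(2J)$, keep just one coordinate of $A$ and the word $y^A$. Otherwise, one interval contains $t_B$ for at least $(2^{|A|}-1)/J\ge2^{|A|/2}$ patterns. By Lemma~\ref{lem:SS}, these patterns shatter a subset of $A$ of size more than $|A|/10$, which we keep. On this subset, the words $y^B$ have high entries at least $t$ and low entries at most
\[
t\cdot\frac{1+\eps/10}{1+\eps/2}\le t-\frac{2\eps}{15}.
\]
So they realize every pattern with margin $\eps/15$ around the threshold $t-\eps/15$. In both cases we keep an $\Omega(1/\log(2/\eps))$ fraction of $A$. The kept sets form the required witness for $\BACNRD$.
\end{proof}

\begin{thebibliography}{AMMSW26}

\bibitem[ABCH97]{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 1997.

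\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.

\bibitem[AHMW26]{AHMW26} N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem[ALWZ21]{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Ann. of Math.}, 2021.

\bibitem[AMMSW26]{AMMSW26} S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao and T.~Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

\bibitem[BG25]{BG25} J.~Brakensiek and V.~Guruswami. Redundancy is all you need. \emph{STOC}, 2025.

\bibitem[BK96]{BK96} A.~Bencz\'ur and D.~Karger. Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time. \emph{STOC}, 1996.

\bibitem[BSS09]{BSS09} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{STOC}, 2009.

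\bibitem[KPS24]{KPS24} S.~Khanna, A.~Putterman and M.~Sudan. Code sparsification and its applications. \emph{SODA}, 2024.

\bibitem[KPS26]{KPS26} S.~Khanna, A.~Putterman and M.~Sudan. A unified theory of sparsification. arXiv preprint, July 2026.

\bibitem[LMW26]{LMW26} S.~Lovett, R.~Meka and Y.~Wang. Moonflowers and efficient code sparsification. arXiv:2605.08676, 2026.

\bibitem[LS10]{LS10} M.~Langberg and L.~Schulman. Universal $\eps$-approximators for integrals. \emph{SODA}, 2010.

\bibitem[MNSZ22]{MNSZ22} E.~Mossel, J.~Niles-Weed, N.~Sun and I.~Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

\bibitem[Sau72]{Sau72} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 1972.

\bibitem[She72]{She72} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.}, 1972.

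\bibitem[ST11]{ST11} D.~Spielman and S.-H.~Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 2011.

\end{thebibliography}

\end{document}
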